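# Minimax Policy Optimization with General Function Approximations

Claude

*Autonomous unpublished manuscript*

## Abstract

For episodic MDPs with transitions from a general class and adversarial rewards, optimistic policy optimization is known to have regret $\widetilde O(\sqrt{H^3T\,d\log N})$. Here $H$ is the horizon, $T$ the number of steps, $d$ the eluder dimension and $N$ a covering number. We determine the optimal rate. With $A$ actions, our first algorithm has regret $O(\sqrt{H^2T(d\log(NH)+\log A)})$ for every $T$, with no hidden logarithm and no lower-order term. A lower bound matches it up to a constant factor, at fixed confidence, when there are enough actions. Our second algorithm keeps the optimal power of $H$ in the leading term and replaces $d$ by a star number, which is always $O(d)$ and can be constant when $d$ is of order $N$. Both guarantees hold against adaptive adversaries. The algorithms are not computationally efficient.

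## 1 Introduction

Policy optimization changes a stochastic policy gradually, which lets it cope with rewards that an adversary alters between episodes. When the transitions are unknown, its regret depends on the class of models used to learn them. The paper *Optimistic Policy Optimization with General Function Approximations*, cited below as [OPO], treats an arbitrary class. Up to confidence terms, its main result (Theorem 4.12 there) is a regret of order
$$\sqrt{H^3T\,(d\log N+\log A)}+dH^2 .$$

Two questions remain. The first is the optimal regret in terms of these parameters. The second is whether the eluder dimension is needed. It measures the worst order in which state-action pairs can be presented, and an adversary who controls the rewards can influence that order.

We answer both. We remove a factor $\sqrt H$ from the bound above, lose no logarithm in doing so, and prove a matching lower bound. We then show that an order-free quantity, the star number, can replace the eluder dimension even against an adaptive adversary, with the optimal power of $H$ in the leading term. The second result evaluates policies pessimistically and refunds the comparator's penalty one epoch in advance.

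For adversarial rewards, near-optimal rates are known for linear mixture MDPs (He et al., 2022; Li et al., 2024), following Cai et al. (2020), and for tabular MDPs (Li & Tsuchiya, 2026; Zhang, 2026). With known transitions, Schlisselberg et al. (2026) obtain the tight rate $\sqrt{H^2T\log A}$. The closest work for general classes is Liu et al. (2025), from whom we take the idea of running one learner per model. Their expected-regret bound uses the decision-estimation coefficient and contains the term $\sqrt{H^3T\log A}$. For fixed rewards and time-homogeneous transitions, Huang et al. (2024) and Wang et al. (2024) prove horizon-free bounds under eluder conditions. Our use of the Hellinger distance follows the latter. The star number is due to Hanneke & Yang (2015). Foster et al. (2020) extended it to real-valued classes and bounded the disagreement coefficient by its square, and Li et al. (2022) compare it with the eluder dimension.

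We also borrow soft-Bayes prediction (Orseau et al., 2017), online-to-confidence-set conversion (Abbasi-Yadkori et al., 2012), sensitivity scores (Wang et al., 2020), decoupling (Zhang, 2022), and bonuses that offset the comparator's error (Luo et al., 2021).

### 1.1 Notations

The letters $C,c$ denote positive absolute constants that may change between lines. We write $\mu[f]=\int f\,\mathrm d\mu$ and $a\wedge b=\min\{a,b\}$.

For densities $f,g$, let $D^2(f,g)=\int(\sqrt f-\sqrt g)^2\le\|f-g\|_1\le2$. For $\theta\in(0,1]$, let $D_\theta^2=\theta\wedge D^2$. Both $D$ and $D_\theta$ are metrics. Since $g-f=2\sqrt f(\sqrt g-\sqrt f)+(\sqrt g-\sqrt f)^2$, every function $t$ with $|t|\le1$ satisfies
$$\Big|\int t\,(g-f)\Big|\le2\Big(\int t^2f\Big)^{1/2}D(f,g)+D^2(f,g).\tag{1.1}$$
For kernels $P,P'$ and a state-action pair $x$, we abbreviate $D^2(P(\cdot|x),P'(\cdot|x))$ as $D^2(P,P';x)$.

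## 2 Preliminaries

### 2.1 Online Reinforcement Learning with Adversarial Rewards

The setting is that of [OPO]. The state space $\mathcal S$ is standard Borel, and there are $A\ge2$ actions. The agent plays $K\ge2$ episodes of length $H\ge2$ from a fixed state $s_1$, and $T=KH$. We write $x_h=(s_h,a_h)$. A *model* is a sequence $M=(P_1,\dots,P_H)$ of transition kernels, and the true model $M^*$ is unknown.

The reward functions $r_h^k$ take values in $[0,1]$. They may depend on everything that happened before episode $k$, and they are revealed in full after it. The agent's policy $\pi^k$ may be drawn at random at the start of the episode. Policies are Markov unless stated otherwise. We write $\mathbb E_k$ for expectation given $r^k$ and the history before this draw.

Let $R^k=H^{-1}\sum_hr_h^k(x_h)\in[0,1]$ and $J_k(M,\pi)=\mathbb E^{M,\pi}[R^k]$. Then
$$\mathrm{Regret}(T)=H\cdot\sup_\pi\sum_{k=1}^K\big(J_k(M^*,\pi)-J_k(M^*,\pi^k)\big).$$

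### 2.2 Model Class

Each $P_h^*$ belongs to a known class $\mathcal P$ of kernels with densities relative to a common measure. Let $\mathcal P_0\subset\mathcal P$ be a smallest $1/K$-cover in the distance
$$\|P-P'\|_{\infty,1}=\sup_x\|P(\cdot|x)-P'(\cdot|x)\|_1,$$
and let $N=|\mathcal P_0|$. Since $2/T\le1/K$, this is at most the $1/T$-covering number used in [OPO].

For the analysis, fix $M^\circ\in\mathcal P_0^H$ with $\|P_h^\circ-P_h^*\|_{\infty,1}\le1/K$ for all $h$. Coupling the two models step by step gives
$$|J_k(M^\circ,\pi)-J_k(M^*,\pi)|\le H/K.\tag{2.1}$$
We compare two models along a policy by
$$U_\theta(M,M';\pi)=\sum_{h=1}^H\mathbb E^{M,\pi}\big[D_\theta^2(P_h,P_h';x_h)\big].$$

## 3 Algorithm

**Framework:** Both algorithms keep a finite set of experts. Each expert has a model and improves its own policy as if that model were true. In every episode the agent draws one expert and executes its policy.

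**Policy Improvement:** Fix a model $M$ and a run of $n$ episodes. Let $\Pi$ be a nonempty set of policies defined by finitely many constraints $\mathbb E^{M,\pi}[\sum_h\phi_h(x_h)]\le u$ with bounded $\phi_h$. There may be no constraints.

Let $\mathcal Q$ be the set of trajectory laws, under $M$, of the history-dependent policies that satisfy the same constraints. Let $\nu_0$ be the law of the uniform policy. With $\alpha=\sqrt{8H\log A/n}$, the policy in the $k$-th episode of the run is given by
$$\nu_k=\operatorname*{argmax}_{\nu\in\mathcal Q}\Big\{\alpha\sum_{\tau<k}\nu[R^\tau]-D_{\rm KL}(\nu\|\nu_0)\Big\},\qquad\pi_{k,h}(a|s)=\nu_k(a_h=a\mid s_h=s).\tag{3.1}$$
Any version of the conditional probability may be used.

**Policy Evaluation:** For each step $h$, start with uniform weights $\omega_h^1$ on $\mathcal P_0$. With $0/0=1$, set
$$\bar P_h^k=\sum_{P\in\mathcal P_0}\omega_h^k(P)\,P,\qquad\omega_h^{k+1}(P)=\frac{\omega_h^k(P)}2\Big(1+\frac{P(s_{h+1}^k|x_h^k)}{\bar P_h^k(s_{h+1}^k|x_h^k)}\Big).\tag{3.2}$$
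Let $\ell_h^k(P)=D^2(P,\bar P_h^k;x_h^k)$. For a failure probability $p\in(0,1)$, put $\beta=2\log(4NH/p)+6$. The confidence sets are
$$\mathcal C^k=\Big\{M\in\mathcal P_0^H:\ \sum_{\tau<k}\ell_h^\tau(P_h)\le\beta\ \text{ for all }h\Big\}.\tag{3.3}$$
They decrease in $k$.

---
**Algorithm 1** Policy Optimization over Plausible Models

1. Set $\eta=\sqrt{H\beta/K}$. For each $M\in\mathcal P_0^H$, let $\pi_k^M$ follow (3.1) with $n=K$ and no constraints.
2. **For** $k=1,\dots,K$:
   - Draw $M^k$ from $q_k(M)\propto\mathbf 1\{M\in\mathcal C^k\}\exp\big(\eta\sum_{\tau<k}J_\tau(M,\pi_\tau^M)\big)$.
   - Execute $\pi^k=\pi_k^{M^k}$, observe $r^k$, and update (3.1)–(3.3).
---

**Pessimism with a Refund:** The second algorithm takes a parameter $\kappa\ge1$. Let $\theta=H^{-2}$ and $\bar\beta=\beta+\log K$. Epoch $j=0,1,\dots$ has $n_j=2^jn_0$ episodes, where $n_0=\lceil C_0H^5\kappa\bar\beta\rceil$ and $C_0$ is a large absolute constant. Let $\mathcal C_j$ be the confidence set at the start of epoch $j$.

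An expert is a tuple $e=(M,M',v,b,w)$ in which:

- $M,M'\in\mathcal P_0^H$;
- $v$ is a probability vector on $[H]$ whose entries are multiples of $1/H$;
- $b,w\in\{0,1/K,\dots,1\}$, with $w=1$ in epoch $0$ and $w\le\theta$ afterwards.

Its policy set $\Pi_e$ is defined by
$$\mathbb E^{M,\pi}[D_\theta^2(P_h,P_h';x_h)]\ge b^2v_h\ \ \text{for all }h,\qquad U_\theta(M,M'';\pi)\le w^2\ \ \text{for all }M''\in\mathcal C_j.\tag{3.4}$$
Experts with empty $\Pi_e$ are discarded. The others obtain policies $\pi_k^e$ from (3.1) with $(M,\Pi_e,n_j)$.

Set $g_k(e)=0$ in epoch $0$, and $g_k(e)=J_k(M,\pi_k^e)-14w$ afterwards. Put $\psi_k(M)=1\wedge\max_h\ell_h^k(P_h)$. The gain and the loss of an expert are
$$G_k(e)=g_k(e)+56b,\qquad\Lambda_k(e)=\frac12\Big(\psi_k(M)+H\sum_hv_h\big(\theta\wedge\ell_h^k(P_h)+\theta\wedge\ell_h^k(P_h')\big)\Big)\in[0,1].$$

Thus $w$ is a penalty for present uncertainty. The bonus $b$ refunds the next epoch's penalty, and an expert claims it by naming a rival model $M'$ that it expects to survive. The vector $v$ records at which steps the two models disagree. This lets the analysis use the separate budget $\beta$ of each step in (3.3).

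---
**Algorithm 2** Pessimistic Policy Optimization with a Refund

**For** $j=0,1,\dots$, until $K$ episodes have been played:

1. Form the experts, give them uniform weights, and set $\eta_j=\sqrt{H\bar\beta/(\kappa n_j)}$.
2. **For** each episode $k$ of the epoch:
   - Draw $e\sim q_k$, execute $\pi_k^e$, observe $r^k$, and update (3.1)–(3.3).
   - Set $q_{k+1}\propto q_k\exp(\eta_jG_k-\Lambda_k)$.
---

**Implementation:** If no expert is available, either algorithm acts arbitrarily. This does not happen on the events used below. Both algorithms enumerate $\mathcal P_0^H$, so our results concern regret and not running time.

## 4 Theory

We begin with a summary. The eluder dimension $d$ and the star number $\mathfrak s\le72d$ are defined in Sections 4.2 and 4.3.

**Theorem 4.1** (Informal Version of Theorems 4.7, 4.11 and 4.12)**.** At any fixed confidence level, Algorithms 1 and 2 have regret
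$$O\Big(\sqrt{H^2T(d\log(NH)+\log A)}\Big)\qquad\text{and}\qquad\widetilde O\Big(\sqrt{H^2T(\mathfrak s\log N+\log A)}+H^6\mathfrak s\log(2N)\Big),$$
respectively. In the parameter range of Theorem 4.12, the first bound is optimal up to a constant factor. The leading term of the second is optimal up to logarithms.

### 4.1 Kernel and Neural Function Approximations

Two classes are studied in [OPO], both on a state space of Lebesgue measure at most one. The first lies in an RKHS ball of radius $R\ge2$, with bounded eigenfunctions and eigenvalues at most $C\exp(-cj^\gamma)$. The second consists of networks whose weights are within distance $R$ of initialization, whose tangent kernel has these properties, and whose linearization error is at most $1/(4K^{3/2}H)$.

**Corollary 4.2.** Under the hypotheses of Theorem 4.3 or Theorem 4.7 of [OPO], with probability at least $1-p$, Algorithm 1 has regret at most $C_\gamma\sqrt{H^2T}\log^{1+1/\gamma}(ART/p)$.

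*Proof.* Discard the members of the class that are not transition kernels. Lemmas C.1, C.2, D.1 and D.2 of [OPO] bound $K\wedge d$ and $\log N$ by $C_\gamma\log^{1+1/\gamma}(RT)$. Apply Theorem 4.7 below. It remains valid with $K\wedge d$ in place of $d$, because the regret never exceeds $T$. □

This improves both theorems by a factor $\sqrt H$.

### 4.2 General Function Approximations

For $V:\mathcal S\to[0,H]$, let $z_P(x,V)=\int V(s')P(s'|x)\,\mathrm ds'$, and let $\mathcal Z_{\mathcal P}=\{z_P:P\in\mathcal P\}$.

**Definition 4.3** (Eluder Dimension; Russo & Van Roy, 2013)**.** The number $\dim_{\rm E}(\mathcal Z_{\mathcal P},\varepsilon)$ is the largest $n$ for which there are $\varepsilon'\ge\varepsilon$ and points $y_i=(x_i,V_i)$, $i\le n$, with the following property. For each $i$, some $z,z'\in\mathcal Z_{\mathcal P}$ satisfy
$$\Big(\sum_{j<i}(z-z')(y_j)^2\Big)^{1/2}\le\varepsilon'<|(z-z')(y_i)|.$$
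We put $d=\max\{1,\dim_{\rm E}(\mathcal Z_{\mathcal P},1/K)\}$.

Allowing $\varepsilon'$ to depend on $i$ only increases $d$, so our upper bounds also hold under that convention.

**Lemma 4.4** (Policy Improvement)**.** The update (3.1) is well defined and has $\pi_k\in\Pi$. For all reward sequences and all $\pi\in\Pi$,
$$\sum_{k=1}^n\big(J_k(M,\pi)-J_k(M,\pi_k)\big)\le\sqrt{nH\log A}.$$

*Proof.* Given in Section A.1. □

**Lemma 4.5** (Policy Evaluation)**.**

- (Confidence) In any run of at most $3K$ episodes, there is an event $\mathcal E$ of probability at least $1-p/4$ on which, for all $h$,
$$\sum_k\ell_h^k(P_h^\circ)\le\beta,\qquad\sum_k\ell_h^k(P_h^*)\le3\beta.$$
In particular, on $\mathcal E$ we have $M^\circ\in\mathcal C^k$ for all $k$.
- (Accuracy) Let $F$ be a $[0,1]$-valued function of the trajectory, let $\theta\in(0,1]$, and let $U=U_\theta(M,M';\pi)$. Then
$$\big|\mathbb E^{M',\pi}F-\mathbb E^{M,\pi}F\big|\le4\sqrt{U\cdot\mathbb E^{M,\pi}F}+10U/\theta.\tag{4.1}$$

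*Proof.* Given in Section A.2. □

The next lemma shows that $d$, although defined through value functions, controls Hellinger distances without a logarithmic loss.

**Lemma 4.6** (Weighted Eluder Sequences)**.** Let $P_0,\dots,P_n\in\mathcal P$, let $x_1,\dots,x_n$ be state-action pairs, and put $\delta_{ij}=D^2(P_i,P_0;x_j)$. Suppose that $\delta_{jj}>1/K$ for all $j$, and that weights $\rho_j\ge0$ satisfy
$$\sum_{j\le i}\rho_j\,\delta_{ij}/\delta_{jj}\le1\quad\text{for all }i.$$
Then $\sum_j\rho_j\le36d$.

*Proof.* Given in Section A.3. □

**Theorem 4.7.** With probability at least $1-p$, Algorithm 1 satisfies
$$\mathrm{Regret}(T)\le C\sqrt{H^2T\big(d\log(NH/p)+\log A\big)}.$$

*Proof.* Given in Section A.4. □

Algorithm 1 does not need to know $d$.

### 4.3 Beyond the Eluder Dimension

**Definition 4.8** (Star Number)**.** A *star* of size $n$ consists of kernels $P_0,\dots,P_n\in\mathcal P$, pairs $x_1,\dots,x_n$, and a level $\varepsilon\ge1/K$ such that
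$$\sum_{j\ne i}D^2(P_i,P_0;x_j)\le\varepsilon<D^2(P_i,P_0;x_i)\quad\text{for all }i\in[n].$$
Let $\mathfrak s$ be the largest size of a star, or $1$ if there is none.

Lemma 4.6 with $\rho_j=1/2$ gives $\mathfrak s\le72d$.

There is no converse bound. Take kernels $P^-,P^+$ at $L_1$-distance at least one at every $x$, and a map $u$ from state-action pairs onto $[n]$. For $t=0,\dots,n$, let $P^{(t)}$ follow $P^-$ where $u(x)\le t$ and $P^+$ elsewhere. Kernels whose thresholds lie on the same side of the center differ from it on nested sets, so $\mathfrak s\le2$. On the other hand, the pairs $(P^{(i-1)},P^{(n)})$ witness an eluder sequence along points with $u(x_i)=i$, so $d\ge n$. For $n=K$, the bound of [OPO] is vacuous, while the theorem below gives $\widetilde O(\sqrt{H^2T}+H^6)$.

From now on, set $\kappa=17\,\mathfrak s\log_2^2(4K)$.

**Lemma 4.9** (Sensitivity)**.** Let $\theta\in(0,1]$, let $P^c\in\mathcal P$, and let $\mu$ be a distribution on state-action pairs. Then $\mu[\lambda]\le\kappa$, where
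$$\lambda(x)=\max_{P\in\mathcal P_0}\frac{D_\theta^2(P,P^c;x)}{\mu[D_\theta^2(P,P^c;\cdot)]+1/K}.$$

*Proof.* Given in Section B.1. □

**Lemma 4.10** (Cost of the Refund)**.** In each episode of Algorithm 2,
$$q_k[b]\le C\sqrt{\kappa\Big(\mathbb E_k\big[q_k[\Lambda_k]+\psi_k(M^*)\big]+H/K\Big)}.$$

*Proof.* Given in Section B.2. □

**Theorem 4.11.** Let $\iota=\log^2(4K)\log(NT/p)$. With probability at least $1-p$, Algorithm 2 satisfies
$$\mathrm{Regret}(T)\le C\sqrt{H^2T(\mathfrak s\iota+\log A)}+CH^6\mathfrak s\iota.$$

*Proof.* Given in Section B.3. □

We do not know whether the additive term can be removed.

### 4.4 Lower Bound

**Theorem 4.12.** Let $d_0,L$ be integers with $\max\{10,\log d_0\}\le L\le d_0$. Let $H\ge4$, $A\ge d_0L$, and let $K$ be arbitrary. There is a class $\mathcal P$ with $\log|\mathcal P|\le11L$ and $\dim_{\rm E}(\mathcal Z_{\mathcal P},\varepsilon)\le Cd_0$ for all $\varepsilon>0$, such that the following holds. For every algorithm, there are a model in $\mathcal P^H$ and an oblivious reward sequence under which, with probability at least $c$,
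$$\mathrm{Regret}(T)\ge c\min\Big\{T,\sqrt{H^2T(d_0L+\log A)}\Big\}.$$

*Proof.* Given in Section C. □

For fixed $p<c$ and $\log H\le L$, this matches Theorem 4.7 up to a constant factor. Only $d_0L$ actions are needed, so $\log N$ cannot be replaced by $\log A$ for general classes.

The range of $L$ is nearly the largest possible. On one side, the witness pairs of an eluder sequence are distinct, so $d\le|\mathcal P|^2$. On the other side, $N\le(1+T\sqrt d)^d$; see Hanneke (2024) for relations of this kind. To prove it, start with the single cell $\mathcal P$. Whenever $z_P(y)$ varies by more than $1/K$ on a cell, split the cell according to this value, in intervals of length $1/(K\sqrt d)$. A branch with $d+1$ splits would be an eluder sequence, and the final cells have $\|\cdot\|_{\infty,1}$-diameter at most $2/T$.

## A Proofs for Section 4.2

The standard facts (D.1)–(D.3) are stated in Section D.

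### A.1 Proof of Lemma 4.4

A law on trajectories from $s_1$ comes from a history-dependent policy under $M$ exactly when, for each $h$, the conditional law of $s_{h+1}$ given the past is $P_h(\cdot|x_h)$. This is a family of linear equations with bounded test functions. Hence $\mathcal Q$ is convex and closed in total variation. Each $\nu\in\mathcal Q$ has density at most $A^H$ relative to $\nu_0$.

Let $\Phi_k$ be the objective in (3.1). Up to an additive constant, $-\Phi_k$ is the divergence from an exponential tilt of $\nu_0$. By (D.3), $\nu_k$ exists and
$$\Phi_k(\nu)\le\Phi_k(\nu_k)-D_{\rm KL}(\nu\|\nu_k)\quad\text{for all }\nu\in\mathcal Q.$$
Together with Pinsker's inequality, this gives
$$\Phi_{k+1}(\nu_{k+1})\le\Phi_k(\nu_k)+\alpha\nu_{k+1}[R^k]-D_{\rm KL}(\nu_{k+1}\|\nu_k)\le\Phi_k(\nu_k)+\alpha\nu_k[R^k]+\alpha^2/8.$$
We have $\Phi_1(\nu_1)\le0$ and $\Phi_{n+1}(\nu_{n+1})\ge\alpha\sum_kJ_k(M,\pi)-H\log A$. Summing over $k$,
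$$\sum_k\big(J_k(M,\pi)-\nu_k[R^k]\big)\le\frac{H\log A}{\alpha}+\frac{\alpha n}8\le\sqrt{nH\log A}.$$
By induction on $h$, the law of $x_h$ under $(M,\pi_k)$ equals its law under $\nu_k$. So $\pi_k\in\Pi$ and $J_k(M,\pi_k)=\nu_k[R^k]$. □

### A.2 Proof of Lemma 4.5

**Confidence:** Fix $h$ and let $Y_k=\omega_h^k(P_h^\circ)/\omega_h^{k+1}(P_h^\circ)\in(0,2]$. Write $f=P_h^\circ(\cdot|x_h^k)$ and $g=\bar P_h^k(\cdot|x_h^k)$. Then $Y_k$ is $2g/(f+g)$ evaluated at $s_{h+1}^k$. Since $|Y_k-1|\le1$, its mean given the history up to $x_h^k$ is at most
$$\int\frac{2fg}{f+g}+\frac1K\le\int\sqrt{fg}+\frac1K=1-\frac{\ell_h^k(P_h^\circ)}2+\frac1K.$$
Therefore $\prod_{\tau\le k}Y_\tau\exp(\ell_h^\tau(P_h^\circ)/2-1/K)$ is a nonnegative supermartingale. It stays below $4H/p$ with probability at least $1-p/(4H)$. As $\prod_{\tau\le k}Y_\tau\ge1/N$ and $k\le3K$, we obtain $\sum_k\ell_h^k(P_h^\circ)\le\beta$.

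Take a union bound over $h$. The triangle inequality then gives $\sum_k\ell_h^k(P_h^*)\le2\beta+6\le3\beta$.

**Accuracy:** We use a total-variance argument, as in Azar et al. (2017) and Wang et al. (2024). Let $V_h$ and $Q_h$ be the expectations of $F$ under $(M',\pi)$ given the history up to $s_h$ and up to $a_h$. They are defined on all histories by backward recursion from $V_{H+1}=F$, with $Q_h=P_h'V_{h+1}$. Write $\mathbb E=\mathbb E^{M,\pi}$ and
$$\Delta=\sum_h\mathbb E\big|(P_h'-P_h)V_{h+1}\big|,\qquad S=\sum_h\mathbb E\operatorname{Var}_{P_h}(V_{h+1}).$$
Since $\mathbb EV_h=\mathbb EQ_h$, telescoping bounds the left side of (4.1) by $\Delta$. Since $\mathbb EV_h^2\le\mathbb EQ_h^2$,
$$S\le\mathbb EF^2+\sum_h\mathbb E\big[Q_h^2-(P_hV_{h+1})^2\big]\le\mathbb EF+2\Delta.$$
Next, with $D_\theta=D_\theta(P_h,P_h';x_h)$,
$$|(P_h'-P_h)V_{h+1}|\le2\operatorname{Var}_{P_h}(V_{h+1})^{1/2}D_\theta+D_\theta^2/\theta.$$
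If $D^2\le\theta$, this follows from (1.1) with $t=V_{h+1}-P_hV_{h+1}$. Otherwise the right side is at least one. By Cauchy–Schwarz,
$$\Delta\le2\sqrt{SU}+U/\theta\le2\sqrt{U\,\mathbb EF}+\Delta/2+4U+U/\theta.$$
Rearranging proves (4.1). □

### A.3 Proof of Lemma 4.6

Let $f_{ij}=P_i(\cdot|x_j)$ and $\varepsilon=\min_j\delta_{jj}>1/K$. Define
$$t_j=\frac{\sqrt{f_{jj}}-\sqrt{f_{0j}}}{\sqrt{f_{jj}}+\sqrt{f_{0j}}},\qquad V_j=\frac H2+\frac{\varepsilon\,t_j}{\delta_{jj}},$$
with $t_j=0$ where both densities vanish. Then $|t_j|\le1$ and $V_j$ takes values in $[0,H]$. Moreover,
$$\int t_j(f_{jj}-f_{0j})=\delta_{jj},\qquad\int t_j^2f_{0j}\le\delta_{jj}.$$
Put $y_j=(x_j,V_j)$ and $u_{ij}=\delta_{ij}/\delta_{jj}$. By (1.1),
$$(z_{P_i}-z_{P_0})(y_i)=\varepsilon,\qquad|(z_{P_i}-z_{P_0})(y_j)|\le\varepsilon\big(2\sqrt{u_{ij}}+u_{ij}\big).$$

The hypothesis implies $\rho_i\le1$. Keep each index $i$ independently with probability $\rho_i/18$. Call a kept index $i$ *good* if the sum of $u_{ij}$ over kept $j<i$ is less than $1/9$. This sum has mean at most $1/18$ and is independent of whether $i$ is kept. By Markov's inequality, some outcome has at least $\sum_i\rho_i/36$ good indices.

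For a good $i$,
$$\sum_{j<i,\ j\text{ good}}(z_{P_i}-z_{P_0})(y_j)^2\le9\varepsilon^2\sum_{j<i,\ j\text{ kept}}u_{ij}<\varepsilon^2.$$
The good points therefore satisfy Definition 4.3 for some $\varepsilon'\in[1/K,\varepsilon)$. There are at most $d$ of them. □

### A.4 Proof of Theorem 4.7

We may assume $K\ge H$, since otherwise the bound exceeds $T$. Work on $\mathcal E$.

**Comparison with the drawn models.** Let $Z_k$ be the normalizer of $q_k$. The confidence sets decrease, so (D.1) gives
$$\log(Z_{k+1}/Z_k)\le\eta\,\mathbb E_k[J_k(M^k,\pi^k)]+\eta^2/8.$$
Also $Z_1=N^H$ and $M^\circ\in\mathcal C^{K+1}$. Hence
$$\sum_k\Big(J_k(M^\circ,\pi_k^{M^\circ})-\mathbb E_k[J_k(M^k,\pi^k)]\Big)\le\frac{H\log N}\eta+\frac{\eta K}8\le\sqrt{HK\beta}.$$
Combine this with (2.1), Lemma 4.4 and the Azuma–Hoeffding inequality. Outside a further event of probability $p/4$, every $\pi$ satisfies
$$\sum_k\big(J_k(M^*,\pi)-J_k(M^k,\pi^k)\big)\le C\sqrt{HK(\beta+\log A)}.\tag{A.1}$$

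**Error of the drawn models.** Fix $h$, let $P_h^k$ be the $h$-th kernel of $M^k$, and put $\delta_{k\tau}=D^2(P_h^k,P_h^*;x_h^\tau)$. Since $M^k\in\mathcal C^k$, the triangle inequality gives
$$\sum_{\tau\le k}\delta_{k\tau}\le2\beta+6\beta+2.$$
Apply Lemma 4.6 to the episodes with $\delta_{kk}>1/K$, using $\rho_k=\delta_{kk}/(8\beta+2)$. We get
$$\sum_k\delta_{kk}\le36d(8\beta+2)+1.$$
Now apply (D.2) to $1\wedge\delta_{kk}$, conditioning also on the draw of $M^k$, with failure probability $p/(4H)$. Summing over $h$ yields $\sum_kU_1(M^*,M^k;\pi^k)\le CHd\beta$.

Values lie in $[0,1]$, so (4.1) with $\theta=1$ gives
$$\sum_k\big|J_k(M^k,\pi^k)-J_k(M^*,\pi^k)\big|\le14\sum_k\sqrt{U_1(M^*,M^k;\pi^k)}\le C\sqrt{HKd\beta}.$$
Add (A.1) and multiply by $H$. □

## B Proofs for Section 4.3

### B.1 Proof of Lemma 4.9

Write $f_P=D_\theta^2(P,P^c;\cdot)$. For $\varepsilon\ge1/K$ and $a>0$, let
$$B(\varepsilon,a)=\{x:\text{ some }P\in\mathcal P_0\text{ has }f_P(x)>\varepsilon\text{ and }\mu[f_P]\le a\}.$$
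We claim that $\mu(B(\varepsilon,a))\le4\mathfrak sa/\varepsilon$. The set is empty unless $\varepsilon<\theta$, which we assume.

Draw $m=\lfloor\varepsilon/(2a)\rfloor+1$ independent points from $\mu$. If $x_i\in B(\varepsilon,a)$, choose a witness $P_i$ depending only on $x_i$. By Markov's inequality, $\sum_{j\ne i}f_{P_i}(x_j)\le\varepsilon$ with conditional probability at least $1/2$. In that case no term of the sum is truncated, because $\varepsilon<\theta$. The indices for which this happens form a star. Thus $m\,\mu(B(\varepsilon,a))/2\le\mathfrak s$, which proves the claim.

Let $\Gamma=\{2^i/K:0\le i\le\lceil\log_2K\rceil\}$. If $f_P(x)>1/K$, there are $\varepsilon,a\in\Gamma$ with
$$\varepsilon<f_P(x)\le2\varepsilon,\qquad\mu[f_P]\le a\le2(\mu[f_P]+1/K).$$
Hence $\lambda\le1+\sum_{\varepsilon,a\in\Gamma}(4\varepsilon/a)\mathbf 1_{B(\varepsilon,a)}$. Integrating gives $\mu[\lambda]\le1+16\mathfrak s|\Gamma|^2\le\kappa$. □

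### B.2 Proof of Lemma 4.10

Let $\mu_h^e$ be the law of $x_h$ under $(M^*,\pi_k^e)$. Then $\mu_h=\sum_eq_k(e)\mu_h^e$ is the law of $x_h^k$ under $\mathbb E_k$.

Fix $e=(M,M',v,b,w)$ and put $U^e=U_1(M^*,M;\pi_k^e)$. Apply (4.1) to the pair $(M^*,M)$, with truncation level one and $F=D_\theta^2(P_h,P_h';x_h)/\theta$. It gives $\mathbb E^MF\le(\sqrt{\mathbb E^{M^*}F}+\sqrt{10U^e})^2$. By (3.4),
$$b\sqrt{v_h}\le\mu_h^e[D_\theta^2(P_h,P_h';\cdot)]^{1/2}+\sqrt{10\theta U^e}.$$
Multiply by $\sqrt{v_h}$ and sum over $h$. Since $\sum_h\sqrt{v_h}\le\sqrt H$ and $\theta=H^{-2}$,
$$b\le\sum_h\big(v_h\,\mu_h^e[D_\theta^2(P_h,P_h';\cdot)]\big)^{1/2}+\sqrt{10U^e/H}.\tag{B.1}$$

**The first term.** Consider the pseudometric $\varrho_h(P,P')=\mu_h[D_\theta^2(P,P';\cdot)]^{1/2}$. Let $P_h^c\in\mathcal P_0$ be closest to $\bar P_h^k$. Then $\varrho_h(P,P_h^c)\le2\varrho_h(P,\bar P_h^k)$ for all $P\in\mathcal P_0$. Let $\lambda_h$ be the function of Lemma 4.9 for $(\theta,P_h^c,\mu_h)$, and put
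$$I_h^e=\varrho_h(P_h,\bar P_h^k)^2+\varrho_h(P_h',\bar P_h^k)^2.$$
The triangle inequality through $P_h^c$ gives
$$D_\theta^2(P_h,P_h';x)\le8\lambda_h(x)\,(I_h^e+1/K).$$
We have $\sum_eq_k(e)\sum_h\mu_h^e[\lambda_h]=\sum_h\mu_h[\lambda_h]\le H\kappa$. We also have $H\sum_hv_hI_h^e\le2\mathbb E_k\Lambda_k(e)$. By Cauchy–Schwarz over $(e,h)$, the $q_k$-average of the first term of (B.1) is at most
$$\sqrt{8\kappa\big(2\,\mathbb E_kq_k[\Lambda_k]+H/K\big)}.$$

**The second term.** Let $\lambda_h^*$ be the function of Lemma 4.9 for $(1,P_h^*,\mu_h)$. The triangle inequality through $\bar P_h^k$ gives, for every $h$,
$$\mu_h[D_1^2(P_h,P_h^*;\cdot)]\le2\,\mathbb E_k[\psi_k(M)+\psi_k(M^*)].$$
Consequently,
$$U^e\le\Big(\sum_h\mu_h^e[\lambda_h^*]\Big)\Big(4\,\mathbb E_k\Lambda_k(e)+2\,\mathbb E_k\psi_k(M^*)+1/K\Big).$$
By Cauchy–Schwarz, the $q_k$-average of the second term of (B.1) is at most
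$$\sqrt{10\kappa\big(4\,\mathbb E_kq_k[\Lambda_k]+2\,\mathbb E_k\psi_k(M^*)+1/K\big)}.$$
Adding the two bounds proves the lemma. □

### B.3 Proof of Theorem 4.11

If $K\le n_0$, the regret is at most $Hn_0$ and we are done. Otherwise, complete the last epoch with fictitious episodes of zero reward. This leaves the regret unchanged, and the run has at most $3K$ episodes.

We work on $\mathcal E$. In each epoch we also assume (D.2) for the variables $(q_k[\Lambda_k]+\psi_k(M^*))/2$, with failure probability $p/(4K)$. These events do not depend on the comparator.

**Step 1: one epoch.** Consider epoch $j$, and suppose that it has at least one expert. Write $n=n_j$ and $\eta=\eta_j$, let sums run over the epoch, and put $Y=\sum_kq_k[\Lambda_k]$. On $\mathcal E$ we have $\sum_k\psi_k(M^*)\le3H\beta$. Lemma 4.10, Cauchy–Schwarz and (D.2) therefore give
$$\sum_kq_k[b]\le C\sqrt{\kappa n(Y+H\bar\beta)}.\tag{B.2}$$

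The gains lie in $[-14,57]$, and $\exp(-2t)\le1-4t/5$ on $[0,1]$. By Cauchy–Schwarz and (D.1),
$$\log q_k[\exp(\eta G_k-\Lambda_k)]\le\eta\,q_k[G_k]+C\eta^2-\tfrac25q_k[\Lambda_k].$$
There are at most $N^{2H}4^H(K+1)^2\le\exp(CH\bar\beta)$ experts. So for every expert $e$, the sum of the left side over the epoch is at least $\sum_k(\eta G_k(e)-\Lambda_k(e))-CH\bar\beta$.

If $e$ has $M,M'\in\mathcal C_{j+1}$, then $\sum_k\Lambda_k(e)\le2H\beta$ by (3.3) and $\sum_hv_h=1$. For such an expert,
$$\sum_k\big(g_k(e)-q_k[g_k]\big)+56nb\le56\sum_kq_k[b]-\frac{2Y}{5\eta}+\frac{CH\bar\beta}\eta+C\eta n.$$
By (B.2) and the AM–GM inequality, $56\sum_kq_k[b]\le2(Y+H\bar\beta)/(5\eta)+C\eta\kappa n$. Our choice of $\eta$ then gives
$$\sum_k\big(g_k(e)-q_k[g_k]\big)+56nb\le C_1\sqrt{H\kappa\bar\beta n},\tag{B.3}$$
where the absolute constant $C_1$ does not depend on $C_0$.

**Step 2: an expert for the comparator.** Fix a policy $\pi$ and define
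$$W_j=\max_{M'\in\mathcal C_j}U_\theta(M^\circ,M';\pi)^{1/2}\le1.$$
This sequence is nonincreasing. In epoch $j$, take $M=M^\circ$, and let $M'\in\mathcal C_{j+1}$ attain $W_{j+1}$. Put $u_h=\mathbb E^{M^\circ,\pi}[D_\theta^2(P_h^\circ,P_h';x_h)]$, so that $\sum_hu_h=W_{j+1}^2$.

If $W_{j+1}>0$, the integers $\lfloor2Hu_h/W_{j+1}^2\rfloor$ sum to at least $H$. Hence some admissible $v$ has $v_h\le2u_h/W_{j+1}^2$ for all $h$. If $W_{j+1}=0$, take any $v$.

Let $b$ be $W_{j+1}/2$ rounded down to the grid. Let $w=1$ if $j=0$, and otherwise let $w$ be $W_j$ rounded up. Then $\pi$ satisfies (3.4). The resulting tuple $e_j$ is an expert, provided that $w\le\theta$ when $j\ge1$.

To check this proviso, apply (B.3) to $e_0$. Since $g_k=0$ in epoch $0$ and $K>n_0$,
$$W_1+\frac1K\le\frac{C_1}{28}\sqrt{\frac{H\kappa\bar\beta}{n_0}}+\frac3K\le H^{-2}=\theta$$
when $C_0$ is large enough. By monotonicity, $e_j$ is an expert for every $j$.

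**Step 3: telescoping.** Let $j\ge1$. Every expert has $U_\theta(M,M^\circ;\pi_k^e)\le w^2$ and $w\le\theta$. So (4.1) gives $|J_k(M,\pi_k^e)-J_k(M^\circ,\pi_k^e)|\le14w$, and therefore
$$q_k[g_k]\le\mathbb E_k[J_k(M^\circ,\pi^k)].$$
Apply (B.3) and Lemma 4.4 to $e_j$, using $w\le W_j+1/K$ and $b\ge W_{j+1}/2-1/K$. We obtain
$$\sum_{k\in\text{epoch }j}\Big(J_k(M^\circ,\pi)-\mathbb E_k[J_k(M^\circ,\pi^k)]\Big)\le14n_jW_j-28n_jW_{j+1}+C\sqrt{Hn_j(\kappa\bar\beta+\log A)}.$$
Since $28n_j=14n_{j+1}$, the first two terms telescope to at most $14n_1W_1\le28n_0$. Also $\sum_j\sqrt{n_j}\le C\sqrt K$, and epoch $0$ contributes at most $n_0$.

Finally, apply (2.1) and the Azuma–Hoeffding inequality with failure probability $p/4$. Simultaneously for all $\pi$,
$$\sum_k\big(J_k(M^*,\pi)-J_k(M^*,\pi^k)\big)\le29n_0+C\sqrt{HK(\kappa\bar\beta+\log A)}.$$
Multiply by $H$ and use $\kappa\bar\beta\le C\mathfrak s\iota$. □

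## C Proof of Theorem 4.12

We give one construction for the term $d_0L$ and another for $\log A$. The theorem follows by taking whichever has the larger bound.

The first construction uses an absorbing chain, as in Zhou et al. (2021). It hides one good action at each step and marks each kernel with a faint codeword. The codewords keep the eluder dimension small, but they are too faint to decode in $K$ episodes.

### C.1 The Class

Let $m=d_0L$, so that $100\le m\le e^{2L}$. Actions beyond the first $m$ are copies of action $1$ and are identified with it. Put
$$\gamma=\frac1{4\sqrt{d_0}},\qquad\Delta=\frac1{100}\min\Big\{\frac1H,\sqrt{\frac m{HK}}\Big\}.$$
There are two states. State $0$ is initial and has reward $0$. State $1$ is absorbing and has reward $1$. For $i\in[m]$ and $\sigma\in\{\pm1\}^m$, let
$$P_{i,\sigma}(1\mid0,a)=\frac1H+\Delta\big(\mathbf 1\{a=i\}+\gamma\sigma_a\big).$$
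The auxiliary kernel $P_{0,\sigma}$ omits the indicator, and $P_{0,0}$ omits both perturbations. All these probabilities lie in $[1/(2H),2/H]$. For two of them, $u$ and $u'$, the $\chi^2$ and KL divergences between the Bernoulli laws are therefore at most $4H(u-u')^2$.

Let $B=\lceil e^{8L}\rceil$, $n=704d_0$ and $r=\lceil32\log m\rceil$. Note that $mB\le e^{11L}$. We choose sign vectors $\sigma^{ij}$, for $(i,j)\in[m]\times[B]$, with two properties.

**(a)** For each $i$ and each halfspace, the fraction of $j$ with $\sigma^{ij}$ in the halfspace exceeds its uniform measure on $\{\pm1\}^m$ by at most $e^{-2L}$.

**(b)** For each set of $n$ actions and each forest with $r$ edges on $[m]\times[B]$, some edge joins two vectors that differ on more than $n/4$ of those actions.

Independent uniform vectors have both properties with positive probability. By Sauer's lemma, halfspaces cut out at most $2^{(m+1)^2}$ subsets of the cube. By Hoeffding's inequality, (a) thus fails with probability at most $m2^{(m+1)^2}e^{-2m^2}<1/2$. The coordinatewise products along the edges of a forest are independent and uniform. So (b) fails with probability at most
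$$m^n(mB)^{2r}e^{-rn/8}\le e^{-rn/16}<1/2.$$

Set $\mathcal P=\{P_{i,\sigma^{ij}}:(i,j)\in[m]\times[B]\}$.

### C.2 Its Eluder Dimension

Take an eluder sequence at any level $\varepsilon'>0$. All kernels agree at state $1$, so its points have the form $(0,a_t,V_t)$. The witness pair of the $t$-th point differs in transition probability by $\Delta g_t(a)$, where
$$|g_t(a)|\in\{0,\ 2\gamma,\ 1-2\gamma,\ 1,\ 1+2\gamma\}.$$
Let $c_t=\Delta|V_t(1)-V_t(0)|$. For $t<t'$,
$$c_t|g_{t'}(a_t)|\le\varepsilon'<c_t|g_t(a_t)|.$$
Hence the witness pairs are distinct, and each action appears at most four times.

Also $c_t>2\varepsilon'/3$, which gives $\sum_{t<t'}g_{t'}(a_t)^2\le9/4$. Wherever two codewords differ, $|g|\ge2\gamma$. Thus the codewords of each witness pair differ on at most $9/(16\gamma^2)=9d_0\le n/4$ earlier actions.

Suppose the sequence had $4n+r^2$ points. The first $4n$ contain $n$ distinct actions. The next $r^2$ witness pairs are distinct edges, so they contain a forest with $r$ edges. This contradicts (b). The eluder dimension is therefore below $4n+r^2\le Cd_0$.

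### C.3 The Regret

Draw the index $(i,j)$ of each step independently and uniformly. Fix $h\le\lceil H/4\rceil$ and condition on the kernels of the other steps. Let $\mathbb P_{i,\sigma}$ be the law of the interaction when step $h$ uses $P_{i,\sigma}$. Let $T_i$ count the plays of action $i$ at state $0$ and step $h$, and let $E_i=\{T_i>8K/m\}$.

**Removing the good action.** The event $E_i$ is decided after at most $8K/m$ outcomes of these plays have been seen. By the chain rule for the interaction stopped at that time, and Pinsker's inequality,
$$\mathbb P_{i,\sigma}(E_i)\le\mathbb P_{0,\sigma}(E_i)+\sqrt{16HK\Delta^2/m}\le\mathbb P_{0,\sigma}(E_i)+0.04.\tag{C.1}$$

**Removing the codebook.** Let $\Xi_\sigma=\mathrm d\mathbb P_{0,\sigma}/\mathrm d\mathbb P_{0,0}$. The $\chi^2$ bound gives
$$\mathbb E_{0,0}\Xi_\sigma^2\le(1+4H\gamma^2\Delta^2)^K\le e^{L/4}.$$
Hence $\mathbb P_{0,\sigma}(\Xi_\sigma>e^L)\le e^{-3L/4}$.

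For a fixed history, $\log\Xi_\sigma$ is affine in $\sigma\in\{\pm1\}^m$, so each set $\{\sigma:\Xi_\sigma>t\}$ is a halfspace. Integrating (a) over $t\in[0,e^L]$ gives
$$\frac1B\sum_j\big(\Xi_{\sigma^{ij}}\wedge e^L\big)\le\mathbb E_\sigma\Xi_\sigma+e^{-L},$$
where $\sigma$ is uniform on the cube. Integrating this over $E_i$ against $\mathbb P_{0,0}$,
$$\frac1B\sum_j\mathbb P_{0,\sigma^{ij}}(E_i)\le\mathbb E_\sigma\mathbb P_{0,\sigma}(E_i)+e^{-L}+e^{-3L/4}.\tag{C.2}$$
The mixture law on the right does not depend on $i$, and at most $m/8$ of the events $E_i$ occur together. By (C.1) and (C.2), the average of $\mathbb P_{i,\sigma^{ij}}(E_i)$ over $(i,j)$ is at most $1/8+0.04+0.001<0.17$. The good action is therefore played at most $0.17K+8K/m\le K/4$ times in expectation.

**Summing the gaps.** In every episode, state $0$ is occupied at step $h$ with probability at least $(1-2/H)^{h-1}\ge1/2$. So the expected number of wrong plays at this step is at least $K/4$.

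The optimal values satisfy
$$V_{h+1}^*(1)-V_{h+1}^*(0)\ge\sum_{t=0}^{H-h-1}(1-2/H)^t\ge H/8.$$
A wrong play lowers the transition probability by at least $\Delta(1-2\gamma)\ge\Delta/2$, so it costs at least $H\Delta/16$. Summing over $h\le\lceil H/4\rceil$, the expected regret is at least $H^2K\Delta/256$.

The regret always lies in $[0,2H^2K\Delta]$. For some model it is thus at least $H^2K\Delta/512$ with probability at least $1/1024$. Finally,
$$100H^2K\Delta=\min\big\{T,\sqrt{H^2Td_0L}\big\}.$$

### C.4 The Term in $\log A$

This is the tree embedding of the experts problem, also used by Schlisselberg et al. (2026). Take a single known kernel whose state records all earlier actions. The first $h_0=\lfloor H/2\rfloor$ actions encode $m'=\min\{K,h_0\lfloor\log_2A\rfloor\}$ bits.

Form $m'$ blocks of $\lfloor K/m'\rfloor$ episodes, and give zero reward in any remaining episodes. In each episode of block $l$, toss a fair coin. Pay reward $1$ at every step after $h_0$ if the $l$-th bit matches the coin.

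The regret equals $(H-h_0)(\frac12\sum_l|S_l|-Z)$. Here the $S_l$ are the independent signed coin sums of the blocks, and $Z$ is a martingale sum with mean zero and variance at most $K/4$. By Khintchine's inequality, the second factor has mean at least $\sqrt{Km'}/4$. Its standard deviation is at most $\sqrt K$. By Cantelli's inequality, it is at least $\sqrt{Km'}/8$ with probability at least $1/65$.

Hence some fixed coin sequence forces regret at least $c\min\{T,\sqrt{H^2T\log A}\}$ with that probability. □

## D Supporting Lemmas

**(D.1)** (Hoeffding's lemma) If $X$ lies in an interval of length $l$, then $\log\mathbb E\exp(\eta X)\le\eta\,\mathbb EX+\eta^2l^2/8$.

**(D.2)** Let $X_1,\dots,X_n\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$. With probability at least $1-\delta$,
$$\sum_k\mathbb E[X_k\mid\mathcal F_{k-1}]\le2\sum_kX_k+2\log(1/\delta).$$
Indeed, $\exp(-t)\le1-t/2$ on $[0,1]$, so $\exp\sum_k(\mathbb E[X_k\mid\mathcal F_{k-1}]/2-X_k)$ has mean at most one. Markov's inequality gives the claim.

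**(D.3)** (Csiszár, 1975, Theorems 2.1 and 2.2) Let $\mathcal Q$ be a convex set of probability measures, closed in total variation. Let $\xi$ be a probability measure with $D_{\rm KL}(\nu\|\xi)<\infty$ for some $\nu\in\mathcal Q$. Then $D_{\rm KL}(\cdot\|\xi)$ has a minimizer $\nu^*$ on $\mathcal Q$, and every $\nu\in\mathcal Q$ satisfies
$$D_{\rm KL}(\nu\|\xi)\ge D_{\rm KL}(\nu\|\nu^*)+D_{\rm KL}(\nu^*\|\xi).$$
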